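# Minimax estimation of Kendall's tau for an arbitrary copula with bivariate current status data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kendall's tau is the usual summary of the association between two event times. With bivariate current status data it is customarily estimated through a parametric copula or a smooth joint density. This paper determines how well it can be estimated when the copula is arbitrary. If only the two marginal distribution functions are assumed Lipschitz, the minimax root mean square error has exact order $(n^3\log n)^{-1/11}$. If the joint distribution function has Hölder smoothness $p$, the exact order is $(n^3\log n)^{-p/(5p+6)}$ for $1\le p\le 3/2$ and $n^{-p/(p+3)}$ for $3/2<p<2$. These rates are attained by a screened multiscale estimator that needs no knowledge of the monitoring distribution. Averages over pairs of subjects are suboptimal for $p\le 3/2$, and for arbitrary copulas their best rate is $n^{-1/4}$. The minimax lower bound is proved by hiding probability mass on random binary nets.

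## 1. Introduction

A cross-sectional study often inspects each subject once and records only whether an event has already happened. For a single event time, the theory of such current status data is well developed. The nonparametric maximum likelihood estimator (NPMLE) of the cumulative distribution function (CDF) has error of order $n^{-1/3}$ [Groeneboom and Wellner (1992)]. Smooth linear functionals can be estimated with error of order $n^{-1/2}$ [Huang and Wellner (1995)].

With two event times $(T_1,T_2)$ and monitoring times $C=(C_1,C_2)$, the data are $n$ independent copies of
$$
X=(C_1,C_2,\Delta_1,\Delta_2),\qquad \Delta_l=1\{T_l\le C_l\}. \tag{1.1}
$$
Wu and Zhang (2012) estimated the joint CDF $F$ by monotone tensor splines and obtained the $L_2$ rate $n^{-p/(2p+2)}$ under $p$ continuous derivatives. Gao and Wellner (2013) bounded the Hellinger error of the NPMLE by $n^{-1/3}\log n$, and Groeneboom (2013) studied pointwise estimation. In the analogous regression problem, Fang, Guntuboyina and Sen (2021) obtained the rate $n^{-1/3}$, up to logarithms, without any smoothness.

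The association between $T_1$ and $T_2$ is usually reported through Kendall's $\tau$, which also indexes the simulations of Wu and Zhang. Wang and Ding (2000) estimated it under a parametric copula. For interval censored data, Betensky and Finkelstein (1999) used multiple imputation, and Bogaerts and Lesaffre (2008) used a smooth density estimate. Wu, Zhang and Zhou (2022) based a test of independence on the spline estimator.

Since $F$ can be estimated without a copula model, we ask how well $\tau$ can be estimated with no assumption on the copula. We know of no earlier minimax result for this problem. We solve it, together with its analogues for all Hölder exponents $1\le p<2$. In this range $F$ need not have a density. The minimax rate is
$$
\rho_n=\begin{cases}(n^3\log n)^{-p/(5p+6)},&1\le p\le 3/2,\\[2pt] n^{-p/(p+3)},&3/2<p<2.\end{cases} \tag{1.2}
$$
Arbitrary copulas correspond to $p=1$, where $\rho_n=n^{-3/11}(\log n)^{-1/11}$. This is slower than the cube-root rates quoted above for the whole CDF.

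Kendall's $\tau$ is a quadratic functional. We use two standard devices for such functionals: products of independent estimates, and lower bounds by random signs [Bickel and Ritov (1988), Tsybakov (2009)]. The closest precedent for our findings is Cai and Low (2005), who showed in a Gaussian sequence model that thresholding can beat every quadratic estimator. Here the fine coefficients that matter lie far below the noise level, so they cannot be thresholded individually. Instead, positivity of the distribution lets us locate them from larger rectangles. The logarithm in (1.2) comes from the near orthogonality of rectangles of equal area and different shapes, an idea that goes back to Roth (1954). The lower bound uses the description of planar binary nets by free signs given by Bilyk and Feldheim (2017).

Section 2 constructs the estimator, and Section 3 states its rate and the lower bounds. Section 4 discusses the scope of the results. Section 5 proves the theorems, using technical lemmas that are proved in the Appendix.

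## 2. Screened multiscale estimation method

### 2.1. Kendall's tau and the parameter space

Let the event and monitoring times take values in $[0,1]$. Write $\mu$ for the law of $(T_1,T_2)$, $F_1,F_2$ for its marginal CDFs, and $z=(s,t)$, $z'=(s',t')$ for points of the square. For continuous margins,
$$
\tau(F)=\iint \operatorname{sgn}(s-s')\operatorname{sgn}(t-t')\,d\mu(z)\,d\mu(z')=4\int F\,dF-1 .
$$

Let $\mathcal F_1(M)$ be the class of CDFs whose margins have densities bounded by $M$. In particular, $\mathcal F_1(1)$ is the class of all copulas. For $1<p<2$, let $\mathcal F_p(M)$ consist of the continuously differentiable $F\in\mathcal F_1(M)$ with
$$
|\partial_lF(z)-\partial_lF(z')|\le M|z-z'|^{p-1},\qquad l=1,2. \tag{2.1}
$$
For $1\le p<2$ and all intervals $I,I'$, each $F\in\mathcal F_p(M)$ satisfies
$$
\mu(I\times I')\le M\min(|I|,|I'|)\max(|I|,|I'|)^{p-1}. \tag{2.2}
$$
For $p>1$ this follows by integrating (2.1) along the shorter side.

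### 2.2. Estimation of linear functionals

For a smooth function $\phi$ on the square, integration by parts gives
$$
\mu(\phi)=\phi(1,1)+\int\{\partial_{12}\phi(z)F(z)-\partial_1\phi(s,1)F_1(s)-\partial_2\phi(1,t)F_2(t)\}\,dz. \tag{2.3}
$$
Take three disjoint subsamples of size $\lfloor n/3\rfloor$. In subsample $a$, let $\Delta_1(z),\Delta_2(z)$ be the indicators of the subject whose monitoring pair is nearest to $z$. Define $\hat\mu_a(\phi)$ by substituting $\Delta_1(z)\Delta_2(z)$, $\Delta_1(z)$ and $\Delta_2(z)$ for $F(z)$, $F_1(s)$ and $F_2(t)$ in (2.3).

### 2.3. The screened estimator

Fix three infinitely differentiable functions on $\mathbb R$:

- $S$ is odd and nondecreasing, and $S(x)=1$ for $x\ge1/2$.
- $\eta\ge0$ is supported in $[-1,1]$, and $\sum_{a\in\mathbb Z}\eta(x-a)=1$.
- $\theta$ takes values in $[0,1]$, equals 1 on $[-2,2]$ and vanishes outside $[-3,3]$.

Put $\psi_0=S$ and $\psi_i(x)=S(2^ix)-S(2^{i-1}x)$ for $i\ge1$. Then $\sum_i\psi_i=\operatorname{sgn}$ and $\sum_i|\psi_i|\le1$.

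For each *shape* $(i,j)$ of nonnegative integers, let $\mathcal R_{ij}$ be the family of rectangles
$$
R=[w_1-2^{1-i},w_1+2^{1-i}]\times[w_2-2^{1-j},w_2+2^{1-j}]
$$
with centers $w\in(2^{-i}\mathbb Z\times2^{-j}\mathbb Z)\cap[0,1]^2$. It has at most $4\cdot2^{i+j}$ members, and each point lies in at most 25 of them. Define
$$
\kappa_R(z,z')=\eta(2^i(s-w_1))\,\eta(2^j(t-w_2))\,\psi_i(s-s')\,\psi_j(t-t').
$$
On $[0,1]^4$ this kernel vanishes outside $R\times R$. By dominated convergence,
$$
\tau(F)=\sum_{i,j}\sum_{R\in\mathcal R_{ij}}\tau_R,\qquad \tau_R=(\mu\otimes\mu)(\kappa_R),\qquad|\tau_R|\le\mu(R)^2. \tag{2.4}
$$

Let $J$ be the largest integer with $2^{-pJ}\ge\rho_n$, and set
$$
h=2^{-J},\qquad m=h^p,\qquad\lambda=nm^2h^2,\qquad\alpha=1-p/2. \tag{2.5}
$$
Then $m\asymp\rho_n$, $J\asymp\log n$, and
$$
J\lambda^3\asymp m\quad\text{if }p\le3/2,\qquad\qquad nh^{p+3}\asymp1\quad\text{if }p>3/2. \tag{2.6}
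$$
We use only the shapes in
$$
\mathcal S=\{(i,j):i+j+\alpha|i-j|\le2J\}.
$$
For such a shape, write $v=2J-i-j$ and $m_v=2^{-v/2}m$.

If $p>3/2$, every rectangle of these shapes is *retained*. If $p\le3/2$, put
$$
k=\lfloor\log_2\{1/(J\lambda)\}\rfloor,\qquad \ell^*=i+j-k. \tag{2.7}
$$
By (2.6), $k/J\to p/3$. We take $n$ large enough that $k\ge J/4$. For $J\le\ell\le\ell^*$, let
$$
A_\ell=\{(a,b)\in\mathbb Z^2:0\le a\le i,\ 0\le b\le j,\ a+b=\ell\},
$$
$$
\phi_{R,\ell}(z)=\frac1{|A_\ell|}\sum_{(a,b)\in A_\ell}\theta(2^a(s-w_1))\,\theta(2^b(t-w_2)).
$$
This function averages smoothed indicators of enlargements of $R$ that have the same area. Retain $R$ if
$$
\hat\mu_3(\phi_{R,\ell})\ge m_v\qquad\text{for every integer }\ell\text{ with }J\le\ell\le\ell^*.
$$
When $\ell^*<J$ there is no test, and $R$ is retained. The estimator is
$$
\hat\tau_n=\sum_{(i,j)\in\mathcal S}\ \sum_{R\in\mathcal R_{ij}\text{ retained}}(\hat\mu_1\otimes\hat\mu_2)(\kappa_R). \tag{2.8}
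$$

**Remark 2.1.** Computing (2.8) involves $O(h^{-2})=o(n)$ rectangles and no optimization. Neither $M$ nor the distribution of $C$ enters its definition.

## 3. Asymptotic properties

*Regularity conditions:*

- **(C1)** $C$ is independent of $(T_1,T_2)$ and has a density $g\ge g_0>0$ on $[0,1]^2$.
- **(C2)** $g\le g_1<\infty$.
- **(C3)** $1\le p<2$ and $M>1$, or $p=M=1$.

**Remark 3.1.** Kendall's $\tau$ is unchanged by strictly increasing transformations of the time axes, so the conditions need only hold on some pair of time scales. Unlike Wu and Zhang (2012), we require the monitoring times to cover the support of the event times. Without this, $\tau$ is in general not identified.

**Theorem 3.1.** *Suppose (C1) and (C3) hold. There is a constant $K=K(p,M,g_0)$ such that, for all large $n$,*
$$
\sup_{F\in\mathcal F_p(M)}E_F\{\hat\tau_n-\tau(F)\}^2\le K\rho_n^2 .
$$

**Theorem 3.2.** *Suppose (C1)–(C3) hold. There is $a_0>0$ such that, for all large $n$, every estimator $\tilde\tau_n$ satisfies*
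$$
\sup_{F\in\mathcal F_p(M)}P_F\{|\tilde\tau_n-\tau(F)|\ge a_0\rho_n\}\ge1/5 .
$$
*This remains true if $g$ is known and $F$ is restricted to infinitely differentiable copulas with density at least $3/4$.*

**Remark 3.2.** The rate has the following interpretation. Rearranging mass $m$ inside a square of side $h$ has squared signal-to-noise ratio $\lambda$. Doing so in $1/m$ squares moves $\tau$ by order $m$. The data narrow the position of each such square to about $r=1/(J\lambda)$ candidates. The rearrangement is undetectable when $\lambda^2/(rm)$ is small, which gives $J\lambda^3\asymp m$. For $p>3/2$ there are fewer than $r/m$ squares in all, so screening gains nothing.

With complete data, $\tau$ is estimated by an average over pairs. Let $\mathcal U_n$ be the class of statistics $\{n(n-1)\}^{-1}\sum_{a\ne b}u(X_a,X_b)$. Here $u$ is any symmetric kernel that is square integrable for Lebesgue times counting measure. It may depend on $n,p,M$ and $g$.

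**Theorem 3.3.** *Suppose (C1)–(C3) hold. Then*
$$
\inf_{\tilde\tau_n\in\mathcal U_n}\ \sup_{F\in\mathcal F_p(M)}\big[E_F\{\tilde\tau_n-\tau(F)\}^2\big]^{1/2}\asymp n^{-p/(p+3)} .
$$
*Thus pairwise statistics attain the minimax rate if and only if $p>3/2$.*

Wu and Zhang define their parameter space by nine inequalities. One says that rectangles have nonnegative mass. The others are sign and monotonicity conditions on the four quadrant probabilities in the likelihood. Our last result shows that the rectangle inequality is essential for estimating $\tau$.

Let $\mathcal Q_p(M)$ consist of the smooth functions $F$ that have the boundary values of a copula, satisfy $0\le\partial_lF\le1$, and satisfy (2.1) if $p>1$. These are smooth quasi-copulas [Nelsen (2006)]. They obey the other eight inequalities, so each defines a distribution for (1.1). Extend $\tau$ to them by $\tau(F)=4\int F\,\partial_{12}F-1$.

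**Theorem 3.4.** *Suppose (C1)–(C3) hold. The inequality of Theorem 3.2 holds with $\mathcal Q_p(M)$ in place of $\mathcal F_p(M)$ and $n^{-(2p-2)/(2p+1)}$ in place of $\rho_n$. In particular, no estimator is uniformly consistent over $\mathcal Q_1(1)$.*

## 4. Final remarks

Theorems 3.1 and 3.2 give the cost of estimating Kendall's $\tau$ without a copula model, up to a constant factor. Knowing the margins and the monitoring distribution does not improve the rate. The case $p=1$ is needed even to cover familiar models. A Clayton copula, as used by Wu and Zhang, puts mass of order $s$ on $[0,s]^2$. By (2.2), it belongs to no class with $p>1$.

The results concern worst-case risk, and we make no claim about finite sample performance. We have not addressed adaptation to $p$. Theorem 3.2 applies to the plug-in estimators based on the NPMLE and on the spline sieve, but we do not know whether either attains $\rho_n$.

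## 5. Proofs of the theorems

Below, $K$ denotes a positive constant that may change between occurrences. It depends only on $p,M,g_0$, the fixed smooth functions and, where (C2) is assumed, $g_1$. For a random variable $Z$, write $\|Z\|_q=(E|Z|^q)^{1/q}$.

Let $H$ be the Hilbert space on $[0,1]$ with $\|f\|_H^2=f(1)^2+\int f'^2$, and let $\|\cdot\|_*$ be the norm of $H^{\otimes2}$ or $H^{\otimes4}$. Explicitly, $\|\phi\|_*^2=\sum_A\int(\partial_A\phi)^2$, where $A$ ranges over sets of variables. The variables in $A$ are differentiated once and integrated, and the others are set to 1. Hence $\|\sum_R\phi_R\|_*^2\le K\sum_R\|\phi_R\|_*^2$ whenever the supports have bounded overlap.

For $R\in\mathcal R_{ij}$, differentiating $\kappa_R$ in $s$ or $s'$ costs a factor $K2^i$, on an interval of length at most $K2^{-i}$. The same holds for $t,t'$ with $j$ in place of $i$. Therefore
$$
\|\kappa_R\|_*^2\le K4^{i+j},\qquad\Big\|\int\kappa_R(\cdot,z')\,d\mu(z')\Big\|_*^2\le K2^{i+j}\mu(R)^2. \tag{5.1}
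$$
The second bound also holds with the two arguments exchanged.

### Proof of Theorem 3.1

We treat two cases together. The *screened case* is (2.8) with $p\le3/2$. In the *unscreened case*, $p\in[1,2)$ is arbitrary, $J$ is chosen so that $nh^{p+3}\asymp1$, and all rectangles with shapes in $\mathcal S$ are retained. In both cases $\lambda/m\to\infty$. We show that $\|\hat\tau_n-\tau\|_2\le Km$.

Write $\xi_a=\hat\mu_a-\mu$. Let $N_{ij}$ be the number of retained rectangles in $\mathcal R_{ij}$, and let $\kappa_{ij}$ be the sum of their kernels. Let $b_{ij}$ be the sum of $\tau_R$ over the other rectangles in $\mathcal R_{ij}$. By (2.4),
$$
\hat\tau_n-\tau=-\sum_{(i,j)\notin\mathcal S}\sum_{R\in\mathcal R_{ij}}\tau_R+\sum_{(i,j)\in\mathcal S}\big\{(\xi_1\otimes\mu+\mu\otimes\xi_2+\xi_1\otimes\xi_2)(\kappa_{ij})-b_{ij}\big\}.
$$
The kernel $\kappa_{ij}$ is independent of $(\xi_1,\xi_2)$.

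(i) *Omitted shapes.* By (2.2) and bounded overlap,
$$
\sum_{R\in\mathcal R_{ij}}\mu(R)^2\le25\max_R\mu(R)\le K2^{-p(i+j)/2-\alpha|i-j|}. \tag{5.2}
$$
For fixed $e=|i-j|$, sum over $i+j>2J-\alpha e$. The omitted shapes then contribute at most $Km\sum_{e\ge0}2^{-\alpha^2e}\le Km$.

(ii) *Discarded rectangles.* In the unscreened case $b_{ij}=0$. In the screened case Lemma A.2 gives
$$
\|b_{ij}\|_2\le K(1+v)^{1/2}2^{-v/2}m.
$$

(iii) *Linear terms.* Condition on the third subsample. Lemma A.1, (5.1) and (5.2) give
$$
\|(\xi_1\otimes\mu)(\kappa_{ij})\|_2^2\le\frac{K2^{i+j}}n\sum_R\mu(R)^2\le\frac{K2^{\alpha(i+j)}}n=K2^{-\alpha v}\frac{m^3}{\lambda}\le K2^{-\alpha v}m^2 .
$$
The other linear term has the same bound.

(iv) *Quadratic term.* By Lemma A.1 and (5.1),
$$
\|(\xi_1\otimes\xi_2)(\kappa_{ij})\|_2^2\le Kn^{-2}4^{i+j}EN_{ij}=K4^{-v}m^4\lambda^{-2}EN_{ij}.
$$
In the unscreened case $N_{ij}\le4h^{-2}2^{-v}$, so this is at most $K8^{-v}n^{-2}h^{-6}\le K8^{-v}m^2$. In the screened case, Lemma A.2 and (2.6) bound it by
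$$
K(1+v)^22^{-3v/2}\frac{m^3}{J\lambda^3}\le K(1+v)^22^{-3v/2}m^2 .
$$

Shapes in $\mathcal S$ satisfy $|i-j|\le v/\alpha$, so at most $K(1+v)$ of them share a value of $v$. Summing (ii)–(iv) by Minkowski's inequality completes the proof. ∎

### Two priors for the lower bounds

Let $J$ be large and use the notation (2.5). Put
$$
d=\lfloor(2-p)J\rfloor-1,\qquad D=2^d,\qquad\text{so that}\quad m/4<Dh^2\le m/2 .
$$
Let $r=2^k$, where $1\le k\le d$ is specified in each proof. Divide the central square $[1/4,3/4]^2$ into *tiles* of side $Dh$, and each tile into $D^2$ *cells* of side $h$. Along the diagonal of each tile, mark $D/r$ disjoint *blocks* of $r\times r$ cells.

Label the columns and rows of a block by binary strings $x,y\in\{0,1\}^k$, with the most significant digit first. For each $1\le j\le k$ and each pair of prefixes, take an independent fair bit
$$
\omega_j(x_1,\dots,x_{k-j};\,y_1,\dots,y_{j-1}),
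$$
called a *switch*. The cells with these prefixes form the *rectangle of the switch*, which has $2^j$ columns and $2^{k-j+1}$ rows. Given $x$, determine $y$ recursively by
$$
y_j=x_{k-j+1}+\omega_j(x_1,\dots,x_{k-j};\,y_1,\dots,y_{j-1})\pmod 2, \tag{5.3}
$$
and call the cell $(x,y)$ *occupied*. Different blocks use independent switches, and cells outside the blocks are unoccupied.

Let $\pi_c$ indicate that cell $c$ is occupied. By Lemma A.3, $\pi$ is a permutation matrix on each tile. The number of occupied cells is therefore
$$
N=1/(4Dh^2)\in[1/(2m),1/m].
$$

Fix a smooth probability density $\varphi\le2$, compactly supported in $(0,1)$, with $\varphi\ge1$ on $[1/3,2/3]$. Fix a smooth $\beta\not\equiv0$ supported in $[1/3,2/3]$, and put $W=\beta\otimes\beta+\beta'\otimes\beta'$. Scale $\beta$ so that $|W|\le1$ and $|\partial_{12}W|\le1$. Integration by parts gives
$$
\gamma:=\int W\,\partial_{12}W=2\Big(\int\beta'^2\Big)^2>0 .
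$$
For a cell $c$ with lower left corner $z_c$, let
$$
\varphi_c(z)=h^{-2}(\varphi\otimes\varphi)((z-z_c)/h),\qquad W_c(z)=W((z-z_c)/h).
$$
Take independent fair signs $\sigma_c$, independent of the switches. For $0<\varepsilon\le1/64$, define
$$
U_\pi(s,t)=\varepsilon m\int_0^s\!\!\int_0^t\sum_c(\pi_c-D^{-1})\varphi_c,\qquad V_{\pi,\sigma}=\varepsilon m\sum_c\pi_c\sigma_cW_c .
$$
The prior $\Pi_0$ is the law of $F_\pi=st+U_\pi$, and $\Pi_1$ is the law of $F_{\pi,\sigma}=F_\pi+V_{\pi,\sigma}$. Constants $K$ will not depend on $\varepsilon$.

For small $\varepsilon$, Lemma A.4 shows that both priors are supported on smooth copulas in $\mathcal F_p(M)$ with density at least $3/4$. It also gives
$$
\Gamma:=E_{\Pi_1}\tau-E_{\Pi_0}\tau\ge2\gamma\varepsilon^2m,\qquad\operatorname{var}_{\Pi_a}\tau\le KJm^3\quad(a=0,1). \tag{5.4}
$$

### Proof of Theorem 3.2

Take $J$ as in Section 2.3. If $p\le3/2$, take $k$ from (2.7). Then $r/D\asymp h^{2-4p/3}J^{-2/3}\to0$, so $k\le d$ for large $n$. If $p>3/2$, take $k=d$. Then $Jr\lambda\asymp Jh^{2p-3}\to0$. In both cases, for large $n$, (2.6) yields
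$$
kr\lambda\le1,\qquad\lambda^2\le Krm. \tag{5.5}
$$

First, we pass to a more informative experiment. For $\delta\in\{0,1\}^2$, let $q(z,\delta)$ be the probability of $(\Delta_1,\Delta_2)=\delta$ given $C=z$ under the independence copula. Write $(-1)^\delta=(-1)^{\delta_1+\delta_2}$. One observation has density
$$
g(z)\{q(z,\delta)+(-1)^\delta(U_\pi+V)(z)\},
$$
where $V=0$ under $\Pi_0$ and $V=V_{\pi,\sigma}$ under $\Pi_1$. Given $(\pi,\sigma)$, let $Y$ and $Z$ be independent Poisson processes with intensities
$$
2ng\{q/2+(-1)^\delta U_\pi\}\qquad\text{and}\qquad2ng\{q/2+(-1)^\delta V\}. \tag{5.6}
$$
The perturbations vanish outside the central square. Inside it, $q\ge1/16$ and $|U_\pi|,|V|\le\varepsilon$, so both expressions in braces are at least $1/64$.

The superposition of $Y$ and $Z$ is a sample from the original model of Poisson size with mean $2n$. With probability at least $1-2/n$ it contains at least $n$ observations. Let $\mathbb P_a$ and $\mathbb Q_a$ be the marginal laws of the original sample and of $(Y,Z)$ under $\Pi_a$. Selecting $n$ points at random from the superposition shows that
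$$
d_{TV}(\mathbb P_0,\mathbb P_1)\le d_{TV}(\mathbb Q_0,\mathbb Q_1)+2/n. \tag{5.7}
$$

Second, we bound the chi-square divergence. If $L_\nu$ is the likelihood ratio of a Poisson process with intensity $\nu$ against one with intensity $\nu_0$, then
$$
E_{\nu_0}(L_\nu L_{\nu'})=\exp\int\frac{(\nu-\nu_0)(\nu'-\nu_0)}{\nu_0}. \tag{5.8}
$$
The law of $(\pi,Y)$ is the same under both priors, and $Z$ is independent of it under $\Pi_0$. Hence $d\mathbb Q_1/d\mathbb Q_0$ is the likelihood ratio for $Z$, averaged over $\sigma$ and over the conditional law of $\pi$ given $Y$.

Let $\pi,\pi'$ be conditionally independent draws from that law, and let $\sigma,\sigma'$ be independent arrays of signs. The $W_c$ have disjoint supports, so (5.8) gives
$$
1+\chi^2(\mathbb Q_1,\mathbb Q_0)=E\exp\Big(\sum_c\pi_c\pi'_c\sigma_c\sigma'_c\lambda_c\Big),\qquad\lambda_c=4n\varepsilon^2m^2\sum_\delta\int\frac{gW_c^2}{q}\le K\varepsilon^2\lambda. \tag{5.9}
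$$
For a block $B$, put $O_B=\sum_{c\subset B}\pi_c\pi_c'$. Since $\cosh x\le e^{x^2/2}$, the expectation in (5.9) is at most $E\exp(K\varepsilon^4\lambda^2\sum_BO_B)$.

By Lemma A.3, a switch affects $U_\pi$ only inside its own block. The pairs consisting of a block's switches and the restriction of $Y$ to that block are therefore independent. They are also independent of the rest of $Y$. Thus the $O_B$ are independent.

Lemma A.5 gives
$$
EO_B=\sum_{c\subset B}E\{P(\pi_c=1\mid Y)^2\}\le K .
$$
Also $\lambda^2O_B\le\lambda^2r\le1$, so $E\exp(K\varepsilon^4\lambda^2O_B)\le1+K\varepsilon^4\lambda^2$. There are $N/r\le1/(rm)$ blocks. By (5.5),
$$
1+\chi^2(\mathbb Q_1,\mathbb Q_0)\le\exp\{K\varepsilon^4\lambda^2/(rm)\}\le\exp(K\varepsilon^4).
$$

Finally, fix $\varepsilon$ so small that $\chi^2\le1$. Then $d_{TV}(\mathbb Q_0,\mathbb Q_1)\le1/2$. By (5.7), the two error probabilities of the test $\tilde\tau_n>E_{\Pi_0}\tau+\Gamma/2$ sum to at least $1/2-2/n$.

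By (5.4) and Chebyshev's inequality, $\tau$ lies within $\Gamma/4$ of its prior mean with probability $1-O(Jm)$ under each prior. So under one prior, $|\tilde\tau_n-\tau|\ge\Gamma/4$ has probability at least $1/4-o(1)$. Since $\Gamma\ge2\gamma\varepsilon^2\rho_n$, the theorem follows. ∎

### Proof of Theorem 3.3

Choose $J$ with $nh^{p+3}\asymp1$, so that $m\asymp n^{-p/(p+3)}$.

For the upper bound, replace $\hat\mu_a(\phi)$ by the subsample average of
$$
\phi(1,1)+\{\partial_{12}\phi(C)\Delta_1\Delta_2-\partial_1\phi(C_1,1)\Delta_1-\partial_2\phi(1,C_2)\Delta_2\}/g(C).
$$
This is unbiased by (2.3), and its variance is at most $K\|\phi\|_*^2/n$. Now $(\xi_1\otimes\xi_2)(\kappa)$ is a degenerate two-sample average, with variance at most $K\|\kappa\|_*^2/n^2$.

These are the only stochastic bounds used in the unscreened case of Theorem 3.1. The resulting estimator therefore has root mean square error at most $Km$. Averaging it over all orderings of the sample gives a member of $\mathcal U_n$ and does not increase its risk.

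For the lower bound, let a member of $\mathcal U_n$ with kernel $u$ have maximal root mean square error $\mathcal E$. Let $P^0$ be the law of $X$ under the independence copula. Let $u_2$ be the degenerate part of $u$ in its Hoeffding decomposition under $P^0$. The variance of the statistic under $P^0$ is at least $2\|u_2\|^2/\{n(n-1)\}$. Hence $\|u_2\|\le n\mathcal E$ in $L_2(P^0\otimes P^0)$.

Use the two priors with $r=D$ and a small fixed $\varepsilon$. By Lemma A.3, $E\pi_c=1/D$ for every cell. The functions $f_c=\varepsilon m(-1)^\delta W_c/q$ have disjoint supports, $P^0f_c=0$ and $P^0f_c^2\le Km^2h^2$. Moreover,
$$
dP_{F_{\pi,\sigma}}=dP_{F_\pi}+\sum_c\pi_c\sigma_cf_c\,dP^0 .
$$
Average first over $\sigma$ and then over $\pi$. The means of the statistic under the two priors differ by
$$
D^{-1}\Big\langle u_2,\sum_cf_c\otimes f_c\Big\rangle\le KD^{-1}\,n\mathcal E\,h^{-1}m^2h^2\le Knh^{p+3}\mathcal E\le K\mathcal E .
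$$
The bias is at most $\mathcal E$ at every $F$, so this difference is at least $\Gamma-2\mathcal E$. Hence $\mathcal E\ge\Gamma/K$, and (5.4) completes the proof. ∎

### Proof of Theorem 3.4

Choose $J$ with $nh^{2p+1}\asymp1$, so that $\lambda\asymp h$. Compare $F=st$ with
$$
F_\sigma=st+\varepsilon m\sum_c\sigma_cW_c,
$$
where the sum runs over all $1/(4h^2)$ cells. The first and second derivatives of the perturbation are bounded by $K\varepsilon h^{p-1}$ and $K\varepsilon h^{p-2}$. It vanishes outside the central square. Thus $F_\sigma\in\mathcal Q_p(M)$ for small $\varepsilon$, with (2.1) verified as in Lemma A.4.

We have $\tau(st)=0$. By (A.4), $\tau(F_\sigma)$ has mean $\gamma\varepsilon^2h^{2p-2}$ and standard deviation at most $Kh^{p+1}=o(h^{2p-2})$. The calculation (5.9), with $U=0$ and all $\pi_c=1$, gives
$$
1+\chi^2\le\exp(K\varepsilon^4\lambda^2h^{-2})\le\exp(K\varepsilon^4).
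$$
The final testing argument for Theorem 3.2 now applies, with separation of order $h^{2p-2}\asymp n^{-(2p-2)/(2p+1)}$. ∎

## Appendix: Technical lemmas

**Lemma A.1.** *Suppose (C1) holds and $F\in\mathcal F_1(M)$. For smooth $\phi$ on $[0,1]^2$ and $\kappa$ on $[0,1]^4$,*
$$
\|\xi_a(\phi)\|_4\le Kn^{-1/2}\|\phi\|_*,\qquad\|(\xi_1\otimes\xi_2)(\kappa)\|_2\le Kn^{-1}\|\kappa\|_* .
$$

*Proof.* In one subsample, let $C(z)$ be the monitoring pair nearest to $z$. Let $\varrho(z)$ be the diameter of its Voronoi region in the unit square.

Suppose $\varrho(z)>x$, where $0<x\le\sqrt2$. By convexity, the region contains a segment of length $x/2$ starting at $z$. One endpoint $z'$ of this segment is at distance at least $x/4$ from $C(z)$. The open disc of radius $x/4$ about $z'$ then contains no monitoring pair.

Partition the unit square into equal squares with side between $x/16$ and $x/8$. The square containing $z'$ is empty, and it is one of at most $K$ squares within distance $x/2$ of $z$. Hence
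$$
P\{\varrho(z)>x\}\le Ke^{-nx^2/K},\qquad\sup_z\|\varrho(z)\|_4\le Kn^{-1/2}. \tag{A.1}
$$

Let $\Delta$ be one of $\Delta_1\Delta_2,\Delta_1,\Delta_2$. Its regression function $G(z)=E(\Delta\mid C=z)$ is $2M$-Lipschitz. For $f\in L_2$, write
$$
\int f(z)\{\Delta(z)-G(z)\}\,dz=\int f(z)\{G(C(z))-G(z)\}\,dz+\int f(z)\{\Delta(z)-G(C(z))\}\,dz .
$$
The first term is at most $2M\int|f|\varrho$ in absolute value.

Given the monitoring pairs, the second term is a weighted sum of independent centered variables bounded by 1. The weights are the integrals of $f$ over the Voronoi regions. By the Cauchy–Schwarz inequality, their squares sum to at most $\int f^2\varrho^2$. The conditional fourth moment is thus at most $3(\int f^2\varrho^2)^2$.

Minkowski's inequality and (A.1) bound the $\|\cdot\|_4$ norms of both terms by $Kn^{-1/2}\|f\|_{L_2}$. Applying this to the three integrals in (2.3) proves the first claim.

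Each $\xi_a$ is a bounded linear functional on $H^{\otimes2}$, and the first claim holds on that whole space. Expand $\kappa=\sum_be_b\otimes\kappa_b$ in an orthonormal basis $(e_b)$. Conditioning on $\xi_2$ gives
$$
E\{(\xi_1\otimes\xi_2)(\kappa)\}^2\le\frac Kn\sum_bE\,\xi_2(\kappa_b)^2\le\frac K{n^2}\|\kappa\|_*^2 .\qquad∎
$$

**Lemma A.2.** *In the screened case, for $(i,j)\in\mathcal S$,*
$$
\|b_{ij}\|_2\le K(1+v)^{1/2}m_v,\qquad EN_{ij}\le\frac{K(1+v)^2}{J\lambda\,m_v}.
$$

*Proof.* Note that $m_v\le2^{-J}$ and $1/(2J\lambda)<2^k\le1/(J\lambda)$. If $\ell^*<J$, then $b_{ij}=0$ and $N_{ij}\le4\cdot2^{k+J}\le4\cdot2^k/m_v$, as required. Assume from now on that $\ell^*\ge J$.

For $J\le\ell\le\ell^*$, the definition of $\theta$ gives
$$
\phi_{R,\ell}\ge1_R,\qquad\sum_{R\in\mathcal R_{ij}}\phi_{R,\ell}\le49\cdot2^{i+j-\ell}. \tag{A.2}
$$
We have $\ell\ge J$, $i+j-\ell\ge k\ge J/4$ and $J\le\min(i,j)+Kv$. Therefore
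$$
|A_\ell|=1+\min(i,j,\ell,i+j-\ell)\ge\frac J{K(1+v)} .
$$

Let $\theta_a=\theta(2^a(\cdot-w_1))$. For $0\le a\le a'$,
$$
|\langle\theta_a,\theta_{a'}\rangle_H|\le1+\|\theta_a'\|_{L_\infty}\|\theta_{a'}'\|_{L_1}\le K2^a .
$$
The same holds in the second coordinate. Thus the terms of $\phi_{R,\ell}$ indexed by $(a,b)$ and $(a',b')$ have inner product at most $K2^{\ell-|a-a'|}$ in absolute value. It follows that $\|\phi_{R,\ell}\|_*^2\le K2^\ell/|A_\ell|$. Since $2^{\ell^*}/(nJ)\le2m_v^2$, Lemma A.1 gives
$$
\|\xi_3(\phi_{R,\ell})\|_4\le K(1+v)^{1/2}m_v2^{-(\ell^*-\ell)/2}. \tag{A.3}
$$

If $R$ is discarded, (A.2) implies $\mu(R)\le m_v+\sum_\ell|\xi_3(\phi_{R,\ell})|$. Hence
$$
|b_{ij}|\le\sum_R\mu(R)\Big\{m_v+\sum_\ell|\xi_3(\phi_{R,\ell})|\Big\}.
$$
The first claim follows from (A.3) and $\sum_R\mu(R)\le25$.

For the second claim, let $\mathcal B_\ell=\{R:\mu(\phi_{R,\ell})\ge m_v/2\}$ for $J\le\ell\le\ell^*$, and put $\mathcal B_{J-1}=\mathcal R_{ij}$. By (A.2) and $m_v\le2^{-J}$,
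$$
|\mathcal B_\ell|\le K2^{k+\ell^*-\ell}/m_v,\qquad J-1\le\ell\le\ell^* .
$$
A rectangle outside $\mathcal B_{\ell^*}$ lies in $\mathcal B_{\ell-1}\setminus\mathcal B_\ell$ for some $\ell$. It is then retained only if $\xi_3(\phi_{R,\ell})>m_v/2$. By (A.3), this has probability at most $K(1+v)^24^{-(\ell^*-\ell)}$. Thus
$$
EN_{ij}\le|\mathcal B_{\ell^*}|+K(1+v)^2\sum_{\ell=J}^{\ell^*}|\mathcal B_{\ell-1}|\,4^{-(\ell^*-\ell)}\le K(1+v)^22^k/m_v .\qquad∎
$$

**Lemma A.3.**

(a) *The occupied cells of a block form a permutation matrix. A cell of the block lies in exactly $k$ switch rectangles, and it is occupied for exactly one setting of those $k$ switches, whatever the other switches are.*

(b) *Each switch rectangle contains exactly two occupied cells. Flipping the switch changes $U_\pi$ by at most $\varepsilon m$ on the rectangle and leaves it unchanged elsewhere.*

*Proof.* Step $j$ of (5.3) acts on states of $k$ bits by
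$$
(x_1,\dots,x_{k-j+1};\,y_1,\dots,y_{j-1})\longmapsto(x_1,\dots,x_{k-j};\,y_1,\dots,y_j).
$$
Each step is a bijection, so $x\mapsto y$ is a permutation. For a given cell $(x,y)$, the $k$ equations (5.3) prescribe the values of the $k$ switches whose rectangles contain it. This proves (a).

Exactly two states enter a given switch. They correspond to the occupied cells $(x,y)$ and $(x',y')$ in its rectangle. Flipping the switch exchanges their outgoing states. These two cells become $(x,y')$ and $(x',y)$, and no other cell changes.

Let $\Phi_x$ and $\Phi_y$ be the CDFs of the rescaled density $\varphi$ in column $x$ and row $y$. The change in $U_\pi$ is
$$
-\varepsilon m\{\Phi_x(s)-\Phi_{x'}(s)\}\{\Phi_y(t)-\Phi_{y'}(t)\},
$$
which has the properties stated in (b). ∎

**Lemma A.4.** *The functions $U_\pi$ and $V_{\pi,\sigma}$ vanish outside the central square and are bounded by $\varepsilon$. For small $\varepsilon$, both $F_\pi$ and $F_{\pi,\sigma}$ are infinitely differentiable copulas in $\mathcal F_p(M)$ with density at least $3/4$, and (5.4) holds.*

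*Proof.* The row and column sums of $\pi_c-1/D$ vanish on each tile. Thus a tile contributes to $U_\pi$ only inside itself, where
$$
U_\pi(s,t)=\varepsilon m\sum_{x,y}(\pi_{xy}-D^{-1})\Phi_x(s)\Phi_y(t).
$$
Here $x$ and $y$ run over the columns and rows of the tile. This gives $|U_\pi|\le\varepsilon mD\le\varepsilon$. Clearly $|V_{\pi,\sigma}|\le\varepsilon m$.

Neither perturbation changes the margins. Since $|\partial_{12}W_c|\le\varphi_c\le4h^{-2}$, both densities are at least
$$
1-4\varepsilon m/(Dh^2)\ge1-16\varepsilon\ge3/4.
$$
So both functions are copulas.

At each $s$, at most one $\Phi_x$ has a nonzero derivative, and $|\sum_y(\pi_{xy}-D^{-1})\Phi_y|\le1$. The same holds with the coordinates exchanged. Hence the first and second derivatives of $U_\pi$ are bounded by $K\varepsilon h^{p-1}$ and $K\varepsilon h^{p-2}$, as are those of $V_{\pi,\sigma}$. Their first derivatives therefore have increments at most
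$$
K\varepsilon\min(h^{p-1},h^{p-2}|z-z'|)\le K\varepsilon|z-z'|^{p-1}.
$$
The function $st$ satisfies (2.1) with constant 1. When $p>1$, (2.1) thus holds as soon as $1+K\varepsilon\le M$.

It remains to prove (5.4). For smooth $F$ and smooth $V$ compactly supported in the open square, integration by parts gives
$$
\tau(F+V)-\tau(F)=8\int V\,\partial_{12}F+4\int V\,\partial_{12}V=4\int V\,\{\partial_{12}F+\partial_{12}(F+V)\}. \tag{A.4}
$$
Consequently,
$$
\tau(F_{\pi,\sigma})=\tau(F_\pi)+4\gamma\varepsilon^2m^2N+8\varepsilon m\sum_c\pi_c\sigma_c\int W_c\,dF_\pi .
$$
This gives $\Gamma=4\gamma\varepsilon^2m^2N\ge2\gamma\varepsilon^2m$. A cell has $F_\pi$-mass at most $h^2+\varepsilon m\le2m$. Given $\pi$, the last term is therefore centered, with variance at most $KNm^4\le Km^3$.

By Lemma A.3, a switch rectangle has mass at most $2rh^2+2\varepsilon m\le2m$ under every $F_\pi$. The last expression in (A.4) shows that one flip changes $\tau(F_\pi)$ by at most $Km^2$. There are $Nk/2$ switches, so the Efron–Stein inequality gives $\operatorname{var}\tau(F_\pi)\le KNkm^4\le KJm^3$. ∎

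**Lemma A.5.** *Suppose $kr\lambda\le1$, and let $Y$ be as in (5.6). Every cell $c$ in a block satisfies $E\{P(\pi_c=1\mid Y)^2\}\le Kr^{-2}$.*

*Proof.* Let $Q_1,\dots,Q_k$ be the switch rectangles containing $c$, ordered by step. Let $\omega\in\{0,1\}^k$ collect their switches, and let $\omega^*$ be the setting that makes $c$ occupied.

By Jensen's inequality, conditioning also on all other switches can only increase the second moment. Fix those switches, and write $U_\omega$ for $U_\pi$. Flipping the coordinates of $\omega$ one at a time, Lemma A.3 gives
$$
|U_\omega-U_{\omega^*}|\le\varepsilon m\sum_j1_{Q_j}.
$$
The intersection $Q_j\cap Q_{j'}$ has area $2rh^22^{-|j-j'|}$. Hence
$$
n\|U_\omega-U_{\omega^*}\|_{L_2}^2\le6\varepsilon^2kr\lambda\le1 .
$$

Let $f_\omega$ be the density of $Y$ given $\omega$, and put $\bar f=r^{-1}\sum_\omega f_\omega$. By (5.6), (5.8) and the last display, $\int f_{\omega^*}^2/f_\omega\le K$ for every $\omega$. The posterior probability of $\omega^*$ is $f_{\omega^*}/(r\bar f)$. By convexity of $x\mapsto1/x$, its second moment satisfies
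$$
\frac1{r^2}\int\frac{f_{\omega^*}^2}{\bar f}\le\frac1{r^3}\sum_\omega\int\frac{f_{\omega^*}^2}{f_\omega}\le\frac K{r^2}.\qquad∎
$$
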